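\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\ua}{\overline{\alpha}}

\begin{document}

\title[Sharp Accuracy Bounds for Decentralized Supervisory Control]{Sharp Accuracy Bounds for Scalable Decentralized Supervisory Control of Incrementally Stable Networks}
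\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pola, Pepe and Di Benedetto designed decentralized controllers that enforce regular language specifications on incrementally stable networks of nonlinear control systems. Their design is sound, but it can reject words that the network is able to follow closely. In this paper we add a completeness guarantee for the same class of controllers. We consider subsystems of bounded size and in--degree, with stability estimates independent of their number $N$. If the interconnection graph has bounded treewidth, every word that any controller can track within $\theta$ is enforced within $\theta+\beta(2\theta,1)+\varepsilon$, where $\beta$ is the incremental stability estimate. For fixed $\theta$ and $\varepsilon$, synthesis takes time linear in $N$ and polynomial in the specification. For contractions of rate $\lambda$ in the infinity norm, the loss of accuracy is a factor arbitrarily close to $1+2\lambda<3$. For rational $\lambda$, any smaller factor is PSPACE--hard to achieve, even for identical, uncoupled, scalar linear subsystems. For contractions we also obtain the factor $1+2\lambda+2\lambda^2$ on planar graphs, which is optimal unless $\mathrm{P}=\mathrm{NP}$ when all initial states within $\theta$ of the first letter must be handled, and the factor $1+2(\lambda+\dots+\lambda^d)$ on $d$--dimensional lattices.
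\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Buildings, power grids and traffic networks consist of many interacting subsystems, and are often required to meet logic specifications. Symbolic models reduce such control problems to problems on finite automata, but the size of a symbolic model grows exponentially with the number $N$ of subsystems. Decentralized supervisory control, first developed for discrete--event systems \cite{RW}, is a natural way to avoid this growth.

Pola, Pepe and Di Benedetto \cite{PPD} carried this approach over to networks of discrete--time nonlinear systems with finite input sets and regular language specifications. Their main result \cite[Theorem 4.6]{PPD} assumes an incremental Lyapunov function. It shows that any word whose quantization is a run of the symbolic model is enforced, within a prescribed accuracy, by open--loop local controllers that do not communicate. The cost is linear in $N$. The result is one of soundness: the accepted words are compared only with those of a centralized design based on the same test. For a contraction of rate $\lambda$, that test can reject a word which can be followed $2/(1-\lambda)$ times more closely than required (Example \ref{ex:gap}).

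The aim of this paper is to add completeness while keeping the cost linear in $N$, and to determine how much accuracy this costs. We ask that \emph{every} word which some trajectory follows within $\theta$ be enforced within $\Theta$, from every initial state within $\theta$ of its first letter. Complexity bounds refer to subsystems of bounded size and in--degree, with stability estimates independent of $N$.

Under the stability assumption of \cite{PPD}, on graphs of bounded treewidth, we obtain $\Theta=\theta+\beta(2\theta,1)+\varepsilon$ for any fixed $\varepsilon>0$. Here $\beta(r,t)$ bounds the distance at time $t$ between two trajectories with the same input and initial distance $r$. For contractions of rate $\lambda$ in the infinity norm, set
\begin{equation}\label{ck}
c_k=1+2(\lambda+\lambda^2+\dots+\lambda^k),\qquad c_\infty=\frac{1+\lambda}{1-\lambda}.
\end{equation}
Then $\Theta/\theta$ can be brought arbitrarily close to the following values, in time linear in $N$ and polynomial in the specification. The cut number is a graph parameter defined in Section \ref{sec5}, and the lower bounds are for rational $\lambda$.

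\begin{center}
\medskip
\begin{tabular}{lll}
\hline
Interconnection graphs & Ratio & Any smaller ratio is\\ \hline
bounded treewidth & $c_1=1+2\lambda$ & PSPACE--hard\\
planar & $c_2$ & NP--hard\\
$d$--dimensional lattices, $d\geq 2$ & $c_d$ & (not settled here)\\
cut number at most $k$ & $c_k$ & NP--hard for some such family\\
arbitrary & $c_\infty$ & NP--hard\\ \hline
\end{tabular}
\medskip
\end{center}

\noindent
Thus on rings and trees the ratio is below $3$, and on planar graphs below $5$, however slow the contraction and whatever share of it is due to coupling. The PSPACE lower bound holds with no coupling at all: it comes from the need for the local controllers to agree on one word. The planar lower bound uses the prescribed set of initial states. The other lower bounds hold even if the designer may choose the initial state.

Our approach is to divide space--time into tiles, solve each tile on its own, and concatenate the inputs. Solutions on adjacent tiles may be unrelated, so each tile boundary injects an error of about $2\theta$. We choose the tiles so that a short causal path crosses few boundaries.

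Completeness up to an arbitrarily small margin is known for centralized abstractions \cite{Liu17,Liu21}; see \cite{PD19} for a survey of centralized design with regular languages. These methods grid the whole state space. Assume--guarantee methods such as \cite{MGW,MSSM} scale well but are conservative. The methods of \cite{GKA} and \cite{SJZG} use the network structure to recover the monolithic abstraction and the monolithic safety controller, respectively, but synthesis still takes place on the product state space. The recent work \cite{Pola26} treats local regular specifications on finite state networks through growing subnetworks, the last of which is the whole network. We know of no earlier polynomial--time design for the setting of \cite{PPD} with a ratio bounded independently of $\lambda$, nor of matching lower bounds.

Several of our tools are borrowed. The symbolic models are those of \cite{PPD,PPD16}. Splitting a long horizon into windows is common in smooth optimal control \cite{SFZZ}, where decay of sensitivity makes adjacent solutions nearly agree; with finite input sets they need not agree. We use dynamic programming on tree decompositions \cite{Freuder,Bod} and Baker's layering \cite{Baker}, and we tilt the layers in time as in the time skewing of stencil computations \cite{Won}. The PSPACE reduction is in the spirit of Kozen's theorem on intersections of automata \cite{Kozen}.

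Section \ref{sec2} states the problem and Section \ref{sec3} collects the approximation estimates. Section \ref{sec4} contains the design and the main theorem. Section \ref{sec5} analyzes its cost and Section \ref{sec6} proves the lower bounds. Section \ref{sec7} revisits the example of \cite{PPD} and Section \ref{sec8} concludes. Notation and the standard facts we use are in the Appendix.

\section{Networks of control systems and problem formulation}\label{sec2}
We consider the interconnection $\Sigma$ of the systems
\begin{equation}\label{net}
\Sigma_i:\quad x_i(t+1)=f_i(x(t),u_i(t)),\qquad x_i(t)\in\R^{n_i},\ u_i(t)\in\U_i,\ i\in[1;N],
\end{equation}
where $x=(x_1,\dots,x_N)\in\R^n$ and the sets $\U_i$ are finite. We write (\ref{net}) also as $x(t+1)=f(x(t),u(t))$. Function $f_i$ depends on $x$ only through the $x_j$ with $j$ in a given set $\Nb(i)$, which may or may not contain $i$. The interconnection graph $\G$ has the edges $(j,i)$ with $j\in\Nb(i)$. Treewidth and planarity refer to the underlying undirected graph.

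The specification is a regular language $L_Q$ of nonempty words over a finite set $Y_Q\subset\R^n$. It is given by an automaton with $N_Q$ states and transitions in total. For a word $\bq=q_0q_1\dots q_T$, we denote by $q_{t,i}$ the component of $q_t$ in $\R^{n_i}$.

\begin{definition}
Language $\bL(\theta)$ consists of the words $q_0\dots q_T\in L_Q$ for which some trajectory of $\Sigma$ satisfies $\|x(t)-q_t\|\le\theta$ for all $t\in[0;T]$.
\end{definition}

No controller, even a centralized one with state feedback, can enforce within $\theta$ a word outside $\bL(\theta)$.

As in \cite{PPD}, the local controllers agree offline on a word $q_0\dots q_T$ and then run in open loop, without communication:
\begin{equation}\label{Ci}
C_i:\quad x_{c,i}(0)=0,\quad x_{c,i}(t+1)=x_{c,i}(t)+1,\quad u_i(t)=h_{c,i}(x_{c,i}(t)),\quad t<T.
\end{equation}
The controlled network is denoted by $\Sigma^C$. In \cite{PPD} the end of a run is described by a set of plant states. Since such a set may also be visited before time $T$, we let the final controller state mark the end, as in \cite{Pola26}.

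\begin{problem}\label{problem}
Given $\Sigma$, $L_Q$ and $0<\theta\le\Theta$, compute a finite automaton for a language $\bK$, and a rule assigning controllers (\ref{Ci}) to each $\bq\in\bK$, such that:
\begin{itemize}
\item[(i)] (completeness) $\bL(\theta)\subseteq\bK\subseteq L_Q$;
\item[(ii)] (soundness) for each $\bq=q_0\dots q_T\in\bK$, every trajectory of $\Sigma^C$ starting in $\mathcal X_0=\{x:\|x-q_0\|\le\theta\}$ satisfies $\|x(t)-q_t\|\le\Theta$ for all $t\in[0;T]$.
\end{itemize}
\end{problem}

Set $\mathcal X_0$ contains every initial state from which any controller could achieve accuracy $\theta$ on $\bq$.

\section{Approximating networks of control systems}\label{sec3}
The stability assumption is that of \cite{PPD}.

\begin{assumption}\label{A1}
There are $V:\R^n\times\R^n\to[0,\infty)$ and $\mathcal K_\infty$ functions $\la,\ua,\rho,\sigma$ such that, for all $x,y,z\in\R^n$ and all inputs $u$:
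\begin{itemize}
\item[(i)] $\la(\|x-y\|)\le V(x,y)\le\ua(\|x-y\|)$;
\item[(ii)] $V(f(x,u),f(y,u))\le V(x,y)-\rho(V(x,y))$;
\item[(iii)] $|V(x,y)-V(x,z)|\le\sigma(\|y-z\|)$.
\end{itemize}
\end{assumption}

Define
\[
\gamma(s)=\max_{0\le s'\le s}\,(s'-\rho(s')),\qquad \beta(r,t)=\la^{-1}\big(\gamma^t(\ua(r))\big),
\]
where $\gamma^t$ is the $t$--th iterate. Function $\gamma$ is continuous and nondecreasing, and $0\le\gamma(s)<s$ for $s>0$. Hence $\beta$ is continuous and nondecreasing in $r$, and tends monotonically to $0$ as $t\to\infty$. By (i) and (ii), two trajectories with the same input satisfy
\begin{equation}\label{KL}
\|x(t)-y(t)\|\le\beta(\|x(0)-y(0)\|,t).
\end{equation}

We call $\Sigma$ \emph{$\lambda$--contractive}, with $0<\lambda<1$, if $\|f(x,u)-f(y,u)\|\le\lambda\|x-y\|$ for all $x,y,u$. Then Assumption \ref{A1} holds with $V(x,y)=\|x-y\|$, $\la=\ua=\sigma=\mathrm{id}$ and $\rho(s)=(1-\lambda)s$, so that $\beta(r,t)=\lambda^tr$. Since $f_i$ ignores the components outside $\Nb(i)$, we also have
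\begin{equation}\label{loc}
\|f_i(x,u_i)-f_i(y,u_i)\|\le\lambda\max_{j\in\Nb(i)}\|x_j-y_j\|.
\end{equation}

The next lemma is the estimate behind \cite[Proposition 3.5]{PPD}.

\begin{lemma}\label{shadow}
Suppose that Assumption \ref{A1} holds and $\gamma(\la(r))+\sigma(\delta)\le\la(r)$. Let $x(\cdot)$ be a trajectory with input $u(\cdot)$, and let $z(\cdot)$ satisfy $\|z(t+1)-f(z(t),u(t))\|\le\delta$ for all $t$. If $\ua(\|x(0)-z(0)\|)\le\la(r)$, then $\|x(t)-z(t)\|\le r$ for all $t$.
\end{lemma}

\begin{proof}
By (ii) and (iii), $V(x(t+1),z(t+1))\le\gamma(V(x(t),z(t)))+\sigma(\delta)$. Thus $V(x(t),z(t))\le\la(r)$ by induction, and (i) concludes.
\end{proof}

Given $\mu>0$, we select $\eta>0$ with
\begin{equation}\label{eta}
\gamma(\la(\mu))+\sigma(\eta)\le\la(\mu),\qquad \ua(\eta)\le\la(\mu).
\end{equation}
In particular $\eta\le\mu$. In the contractive case we take $\eta=(1-\lambda)\mu$. A \emph{symbolic run} is a sequence in $\eta\Z^n$ with $\xi(t+1)=[f(\xi(t),u(t))]_\eta$. By Lemma \ref{shadow}, a trajectory and a symbolic run with the same input satisfy
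\begin{equation}\label{bisim}
\|x(0)-\xi(0)\|\le\eta\quad\Longrightarrow\quad\|x(t)-\xi(t)\|\le\mu\ \text{ for all }t.
\end{equation}

\section{Decentralized supervisory control design}\label{sec4}
The design of \cite{PPD} accepts a word when $[q_0]_\eta\dots[q_T]_\eta$ is a symbolic run. The following example shows what this can lose.

\begin{example}\label{ex:gap}
Let $x(t+1)=\lambda x(t)$ be scalar, with $V(x,y)=|x-y|$, and let $\Theta$ be the required accuracy. The conditions of \cite[Theorem 4.6]{PPD} force $\eta<(1-\lambda)\Theta$. The word with $q_0=0$ and $q_1=(1-\lambda)\Theta/2$ is then rejected, because $[q_1]_\eta\ne0$. Yet the zero trajectory follows it within $(1-\lambda)\Theta/2$.
\end{example}

We look instead for pieces of symbolic runs in a tube around the word.

\begin{definition}
The \emph{space--time graph} has the points $(i,t)$, with $i\in[1;N]$ and $t\in\mathbb N_0$, and the arcs $(j,t-1)\to(i,t)$ with $j\in\Nb(i)$. A \emph{tiling} of period $\tau$ is a partition of $[1;N]\times[1;\tau]$ into sets called tiles. Their translates in time by $0,\tau,2\tau,\dots$ partition the points with $t\ge1$. An arc is \emph{cut} unless both its ends lie in the same translated tile; in particular, arcs leaving time $0$ are cut. A \emph{$(k,R)$--tiling} is one in which every directed path with at most $R$ arcs has at most $k$ cut arcs.
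\end{definition}

For a set $P$ of points, let $\overline P$ consist of $P$ and the tails of all arcs with head in $P$. Fix $\theta$, $\mu$, $\eta$ as in (\ref{eta}), and a tiling of period $\tau$.

\begin{definition}\label{witness}
A \emph{block} is a word $b=b_0\dots b_l$ over $Y_Q$ with $1\le l\le\tau$. For a tile $P$, let $P_l=\{(i,t)\in P:t\le l\}$. A \emph{witness} for $(P,b)$ consists of values $\xi(j,t)\in\eta\Z^{n_j}$ for $(j,t)\in\overline{P_l}$, and inputs $v(i,t)\in\U_i$ for $(i,t)\in P_l$, such that
\begin{align}
&\|\xi(j,t)-b_{t,j}\|\le\theta+\mu, &&(j,t)\in\overline{P_l},\label{tube}\\
&\xi(i,t)=\big[f_i\big((\xi(j,t-1))_{j\in\Nb(i)},v(i,t)\big)\big]_\eta, &&(i,t)\in P_l.\label{step}
\end{align}
Block $b$ is \emph{admissible} if $(P,b)$ has a witness for every tile $P$. In that case we fix one witness for each tile.
\end{definition}

No compatibility is required between witnesses of different tiles or blocks.

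The blocks of a word $q_0\dots q_T$ are $q_{m\tau}\dots q_{\min\{(m+1)\tau,T\}}$, for the integers $m\ge0$ with $m\tau<T$. Define
\begin{equation}\label{K}
\bK=\{\bq\in L_Q:\text{ all blocks of }\bq\text{ are admissible}\}.
\end{equation}
For $\bq\in\bK$, the controllers (\ref{Ci}) are specified by
\begin{equation}\label{h}
h_{c,i}(m\tau+t-1)=v(i,t),\qquad t\in[1;\tau],\ m\tau+t\le T,
\end{equation}
where $v$ is taken from the witness of the $m$--th block and of the tile containing $(i,t)$.

The main result of the paper is the following.

\begin{theorem}\label{main}
Let $\theta,\varepsilon>0$.
\begin{itemize}
\item[(a)] Suppose that Assumption \ref{A1} holds. There are $\mu,\eta,\tau$, depending only on $\theta,\varepsilon,\la,\ua,\rho,\sigma$, such that, with the single tile $[1;N]\times[1;\tau]$, language (\ref{K}) and controllers (\ref{h}) solve Problem \ref{problem} with
\[
\Theta=\theta+\beta(2\theta,1)+\varepsilon .
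\]
\item[(b)] Suppose that $\Sigma$ is $\lambda$--contractive. There are $\mu,\eta,R$, depending only on $\theta,\varepsilon,\lambda$, such that, for every $k$ and every $(k,R)$--tiling, language (\ref{K}) and controllers (\ref{h}) solve Problem \ref{problem} with
\[
\Theta=c_k\,\theta+\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
An automaton for $\bK$ is constructed in Proposition \ref{cost} below.

\emph{Completeness.} Let $x^*(\cdot)$ follow $\bq\in\bL(\theta)$ within $\theta$. By (\ref{bisim}), the symbolic run from $[x^*(0)]_\eta$ with the same input follows $\bq$ within $\theta+\mu$. Its restrictions are witnesses for all tiles and all blocks of $\bq$. Hence $\bq\in\bK$.

In the rest of the proof, $\bq\in\bK$ and $x(\cdot)$ is a trajectory of $\Sigma^C$ with $x(0)\in\mathcal X_0$. The required bound holds at $t=0$.

\emph{Soundness in (a).} Choose first $\mu$ and then $\tau\ge1$ so that
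\begin{equation}\label{choice}
2\mu+\beta(2\theta+4\mu,1)\le\beta(2\theta,1)+\varepsilon,\qquad \beta(2\theta+4\mu,\tau)\le\mu,
\end{equation}
and take $\eta$ as in (\ref{eta}). We prove by induction on $m$ that
\begin{equation}\label{ind}
\|x(m\tau)-q_{m\tau}\|\le\theta+3\mu
\end{equation}
whenever $m\tau\le T$. This is true for $m=0$. Assume (\ref{ind}) and $m\tau<T$, and let $\xi$ be the witness of the $m$--th block $q_{m\tau}\dots q_{m\tau+l}$. If some $\xi(j,0)$ is undefined, then no $f_i$ depends on $x_j$, and we set $\xi(j,0)=[q_{m\tau,j}]_\eta$. Now $\xi$ is a symbolic run within $\theta+\mu$ of the block, and its input is the one applied by the controllers.

Let $y(\cdot)$ be the trajectory with this input and $y(0)=\xi(\cdot,0)$. By (\ref{bisim}), $\|y(s)-q_{m\tau+s}\|\le\theta+2\mu$. By (\ref{ind}) and (\ref{tube}), $\|x(m\tau)-y(0)\|\le2\theta+4\mu$. Thus (\ref{KL}) gives
\begin{equation}\label{window}
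\|x(m\tau+s)-q_{m\tau+s}\|\le\theta+2\mu+\beta(2\theta+4\mu,s),\qquad s\in[1;l].
\end{equation}
If $l=\tau$, then (\ref{window}) at $s=\tau$ and (\ref{choice}) give (\ref{ind}) for $m+1$. Hence (\ref{window}) holds for every block. Its right--hand side is at most $\Theta$, by (\ref{choice}) and since $\beta$ is nonincreasing in $s$.

\emph{Soundness in (b).} Put $r=\theta+\mu$ and $\eta=(1-\lambda)\mu$, and choose $\mu$ and $R$ so that
\begin{equation}\label{choice2}
(c_\infty+1)\mu+\frac{2r\lambda^{R+1}}{1-\lambda}\le\varepsilon .
\end{equation}
For a point $p=(i,t)$ write $x(p)=x_i(t)$ and $q(p)=q_{t,i}$. If $t\in[1;T]$, let $\xi^p$ be the witness, shifted in time, of the translated tile containing $p$, and set $D(p)=\|x(p)-\xi^p(p)\|$. If $t=0$, set $D(p)=0$. Let $\chi(p',p)$ be $1$ if the arc $p'\to p$ is cut, and $0$ otherwise. We claim that for every such arc
\begin{equation}\label{arc}
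\|x(p')-\xi^p(p')\|\le D(p')+2r\chi(p',p).
\end{equation}
If the arc is not cut, then $\xi^p=\xi^{p'}$ and equality holds. If it is cut and $p'$ has positive time, then $\xi^p(p')$ and $\xi^{p'}(p')$ are both within $r$ of $q(p')$ by (\ref{tube}). If $p'$ has time $0$, then $\xi^p(p')$ and $x(p')$ are both within $r$ of $q(p')$. This proves (\ref{arc}).

By (\ref{h}), the values $x(p)$ and $\xi^p(p)$ are produced with the same input. Hence (\ref{loc}), (\ref{step}) and (\ref{arc}) yield
\[
D(p)\le\eta+\lambda\max_{p'\to p}\big(D(p')+2r\chi(p',p)\big).
\]
Starting from $p_0=p$, follow maximizing arcs backwards until a point with no incoming arc is reached. This gives a path $p_l\to\dots\to p_1\to p_0$ with $D(p_l)\le\eta$, and therefore
\[
D(p)\le\frac{\eta}{1-\lambda}+2r\sum_{s=1}^{l}\lambda^s\chi(p_s,p_{s-1}).
\]
At most $k$ of the terms with $s\le R$ are nonzero. So the sum is at most $\lambda+\dots+\lambda^k+\lambda^{R+1}/(1-\lambda)$. By (\ref{tube}) and (\ref{choice2}),
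\[
\|x(p)-q(p)\|\le r+D(p)\le c_kr+\mu+\frac{2r\lambda^{R+1}}{1-\lambda}\le c_k\theta+\varepsilon. \qedhere
\]
\end{proof}

When the graph has no useful structure, a relaxed form of the one--step test of \cite{PPD} still gives a guarantee.

\begin{proposition}\label{onestep}
Suppose that Assumption \ref{A1} holds, put $\delta=\theta+\beta(\theta,1)$, and let $\Theta$ satisfy
\[
\gamma(\la(\Theta))+\sigma(\delta)\le\la(\Theta),\qquad\ua(\theta)\le\la(\Theta).
\]
Let $\bK$ consist of the words of $L_Q$ such that, for all $i$ and $t<T$, some $u_i(t)\in\U_i$ satisfies $\|f_i(q_t,u_i(t))-q_{t+1,i}\|\le\delta$. Then $\bK$ and these inputs solve Problem \ref{problem}. If $\Sigma$ is $\lambda$--contractive, one can take $\Theta=c_\infty\theta$.
\end{proposition}

\begin{proof}
If a trajectory $x^*(\cdot)$ with input $u^*(\cdot)$ follows $\bq$ within $\theta$, then by (\ref{KL})
\[
\|f(q_t,u^*(t))-q_{t+1}\|\le\|f(q_t,u^*(t))-x^*(t+1)\|+\theta\le\delta .
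\]
This gives completeness. Soundness is Lemma \ref{shadow} with $z(t)=q_t$. An automaton for $\bK$ is obtained from that of $L_Q$ by remembering the last letter. In the contractive case the conditions read $\lambda\Theta+(1+\lambda)\theta\le\Theta$ and $\theta\le\Theta$.
\end{proof}

A suitable $\Theta$ always exists, because $s-\gamma(s)\ge\min\{s/2,\rho(s/2)\}$. The test needs $|Y_Q|^2\sum_i|\U_i|$ local checks.

\begin{remark}
A word that \cite{PPD} enforces within $\Theta$ need not lie in $\bL(\theta)$, and so need not lie in $\bK$. No such word has to be given up. Both languages are regular, so one can take their union and keep for each word its own controllers and initial set.
\end{remark}

\section{Efficient synthesis and computational complexity analysis}\label{sec5}
In this section we consider families of networks in which $n_i$, $|\U_i|$ and $|\Nb(i)|$ are bounded, the last one by $\Delta$, and in which $\la,\ua,\rho,\sigma$ (or $\lambda$) are common to all members. As in \cite{PPD}, a local evaluation such as (\ref{step}) has unit cost. Constants in $O(\cdot)$ may depend on these data, on the family, and on the fixed parameters of the design. They do not depend on $N$ or on the specification.

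For a tile $P$, let $\G_P$ be the graph on the indices occurring in $\overline P$ in which $\{i\}\cup\Nb(i)$ is made a clique for each $i$ occurring in $P$. The \emph{width} of a tiling is the largest treewidth of the graphs $\G_P$.

\begin{proposition}\label{cost}
Given a tiling of fixed period $\tau$ and bounded width, all witnesses and an automaton for (\ref{K}) can be computed in time
\begin{equation}\label{time}
O\big((N+N_Q)\,|Y_Q|^{\tau+1}\big).
\end{equation}
The automaton has $O(N_Q|Y_Q|^\tau)$ states. The controllers for a word with $T+1$ letters are then obtained in time $O(N(T+1))$.
\end{proposition}

\begin{proof}
Fix a block and a tile $P$. Collect all unknowns $\xi(j,\cdot)$ and $v(j,\cdot)$ with the same index $j$ into one variable. By (\ref{tube}) it has at most $\big((2(\theta+\mu)/\eta+1)^{n_j}|\U_j|\big)^{\tau+1}$ values, which is a constant. Equations (\ref{step}) with a given $i$ form one constraint on the clique $\{i\}\cup\Nb(i)$ of $\G_P$. Each $i$ occurs in at most $\tau$ tiles, so all tiles together have $O(N)$ variables and constraints. By fact (F1) of the Appendix, the block is tested, and its witnesses are found, in time $O(N)$. There are at most $\tau|Y_Q|^{\tau+1}$ blocks.

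Consider the automaton whose states are the words with at most $\tau$ letters. It starts from the empty word and appends each letter it reads. When $\tau+1$ letters are reached, it requires that they form an admissible block and keeps only the last one. It accepts when its state is a single letter or an admissible block. Its product with the automaton of $L_Q$ recognizes $\bK$ and has the stated size. Finally, (\ref{h}) is a table lookup.
\end{proof}

\begin{lemma}\label{moral}
If the vertices of $\G_P$ induce in $\G$ a subgraph of treewidth at most $w$, then $\G_P$ has treewidth less than $(w+1)(\Delta+1)$.
\end{lemma}

\begin{proof}
Take a tree decomposition of width $w$ of the induced subgraph. For each $i$ occurring in $P$, add $\Nb(i)$ to the bags that originally contain $i$. Every clique $\{i\}\cup\Nb(i)$ now lies in a bag. The bags containing a vertex $j$ remain connected, because for $j\in\Nb(i)$ the original subtrees of $i$ and $j$ intersect.
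\end{proof}

\begin{definition}
A family of networks has \emph{cut number at most $k$} if for every $R$ there are $\tau$ and $w$ such that each member has a $(k,R)$--tiling of period $\tau$ and width at most $w$, computable in time $O(N)$.
\end{definition}

A boundary that stays between two mutually coupled subsystems can be crossed back and forth at every step. The next construction moves the boundaries fast enough that a path cannot cross them twice.

\begin{proposition}\label{layers}
Suppose that each member of a family comes with a map $g:[1;N]\to[0;N]^{k-1}$ such that:
\begin{itemize}
\item[(i)] $\|g(i)-g(j)\|\le1$ whenever $j\in\Nb(i)$;
\item[(ii)] the preimage of any product of intervals of $s$ integers induces in $\G$ a subgraph of treewidth at most $\omega(s)$, where $\omega$ depends only on the family.
\end{itemize}
Then the family has cut number at most $k$.
\end{proposition}

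\begin{proof}
Given $R\ge1$, let $\tau=2R$ and label each point $(i,t)$ by
\[
\left(\Big\lfloor\frac{t-1}{\tau}\Big\rfloor,\Big\lfloor\frac{t+g_1(i)}{\tau}\Big\rfloor,\dots,\Big\lfloor\frac{t+g_{k-1}(i)}{\tau}\Big\rfloor\right).
\]
The tiles are the classes of points of $[1;N]\times[1;\tau]$ with equal labels. Radix sort finds them in time $O(N)$. A translation by $\tau$ adds $1$ to all entries of a label, so an arc is cut exactly when its ends have different labels.

By (i), each of the $k$ numerators increases by $0$, $1$ or $2$ along an arc. Along a path with at most $R$ arcs it is therefore nondecreasing and grows by at most $\tau$. So each entry of the label changes at most once, and at most $k$ arcs are cut.

Within a tile $P$, each $g_a(i)$ ranges in an interval of $2\tau-1$ integers. Within $\overline P$ it ranges in an interval of $2\tau+1$ integers. By (ii) and Lemma \ref{moral}, the width is less than $(\omega(2\tau+1)+1)(\Delta+1)$.
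\end{proof}

\begin{corollary}\label{classes}
Fix $\theta,\varepsilon>0$ and a family as at the beginning of this section. Problem \ref{problem} is solved in time (\ref{time}), for a constant $\tau$, in the following cases.
\begin{itemize}
\item[(a)] Assumption \ref{A1} holds, $\G$ has bounded treewidth, and $\Theta=\theta+\beta(2\theta,1)+\varepsilon$. For $\lambda$--contractive networks this is $\Theta=(1+2\lambda)\theta+\varepsilon$.
\item[(b)] The networks are $\lambda$--contractive, the family has cut number at most $k$, and $\Theta=c_k\theta+\varepsilon$.
\end{itemize}
The cut number is at most $2$ for planar graphs. It is at most $d$ for lattice networks, that is, when the subsystems are placed at given distinct points of $\Z^d$ and interact only at distance at most $1$. It is at most $k$ when every directed walk in $\G$ has at most $k$ edges.
\end{corollary}

\begin{proof}
Statements (a) and (b) follow from Theorem \ref{main}, Proposition \ref{cost} and Lemma \ref{moral}. For planar graphs, apply Proposition \ref{layers} with $g(i)$ the distance from a root chosen in the connected component of $i$; condition (ii) is fact (F2). For lattices, let $g$ be the first $d-1$ coordinates, translated on each connected component to lie in $[0;N]^{d-1}$. Sweeping each component along the last coordinate gives $\omega(s)\le2s^{d-1}$. In the last case no path of the space--time graph has more than $k$ arcs, so $\tau=1$ and one--point tiles suffice.
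\end{proof}

\begin{remark}
The dependence on $N$ is linear, as in \cite{PPD}, but the dependence on the specification is worse: it is polynomial rather than linear. In the contractive case of (a), $\tau$ is of order $\log(\theta/\varepsilon)/(1-\lambda)$ for small $\varepsilon$, and the constant in (\ref{time}) is exponential in $\tau$. The result concerns scaling with $N$; we do not claim that the algorithm is fast on small networks.
\end{remark}

\section{Comparison with centralized control design}\label{sec6}
Every solution of Problem \ref{problem} satisfies
\begin{equation}\label{sandwich}
\bL(\theta)\subseteq\bK\subseteq\bL(\Theta).
\end{equation}
So the decentralized controllers achieve within $\Theta$ all that a centralized controller can achieve within $\theta$. We now show that centralized computation cannot narrow this gap in polynomial time, under standard complexity assumptions. By (\ref{sandwich}), testing $\bK$ for emptiness distinguishes $\bL(\theta)\ne\varnothing$ from $\bL(\Theta)=\varnothing$. This decision problem refers neither to the control architecture nor to $\mathcal X_0$.

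We normalize $\theta=1$. All instances below are piecewise linear with rational data, and have bounded $n_i$, $|\U_i|$ and $|\Nb(i)|$. On them, the bounds of Section \ref{sec5} are polynomial in the usual bit model.

\begin{theorem}\label{pspace}
Let $A$ be a rational square matrix with spectral radius less than $1$, whose first row has sum $-a<0$, and let $1\le\Theta<1+2a$. There is a finite set $\U$ of rational vectors such that, for the uncoupled networks
\[
x_i(t+1)=Ax_i(t)+u_i(t),\qquad u_i(t)\in\U,\ i\in[1;N],
\]
it is PSPACE--hard to distinguish $\bL(1)\ne\varnothing$ from $\bL(\Theta)=\varnothing$, given $Y_Q$ and a deterministic automaton for $L_Q$. Moreover, there are specifications of size polynomial in $N$ for which $\bL(1)=\bL(\Theta)$ consists of one word, with at least $2^N$ letters.
\end{theorem}

\begin{proof}
Each subsystem will store a bit $s\in\{-1,1\}$ as the tracking error $s\one$, where $\one$ is the all--ones vector.

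\emph{Step 1: the inputs.} Introduce five modes, $\mathsf H$ (hold), $\mathsf T_s$ (test for $s$) and $\mathsf F_s$ (flip to $s$), with the sets
\[
W(\mathsf H)=\{\pm(I-A)\one\},\quad W(\mathsf T_s)=\{s(I-A)\one\},\quad W(\mathsf F_s)=\{s(I+A)\one\}.
\]
We assign a vector $y_m$ to each mode $m$ and put $o(m,m')=y_{m'}-Ay_m$. Since $A\notin\{0,I,-I\}$, the $25$ expressions $o(m,m')$ and the constant $0$ are pairwise different linear functions of $(y_m)_m$. So we can choose rational $y_m$ for which their values are different. After scaling, their mutual distances exceed $(1+\|A\|)(\Theta+1)$. Let
\[
\U=\{0\}\cup\{o(m,m')+v:\ m,m'\text{ modes},\ v\in W(m')\}.
\]
A letter assigns a mode $m$ to each subsystem, and its corresponding component is $y_m$.

Let $e_i(t)=x_i(t)-q_{t,i}$, and let subsystem $i$ have modes $m$ and $m'$ at times $t$ and $t+1$. Then $e_i(t+1)=Ae_i(t)+u_i(t)-o(m,m')$. If both errors have norm at most $\Theta$, then $\|u_i(t)-o(m,m')\|\le(1+\|A\|)\Theta$. All vectors in the sets $W(\cdot)$ have norm at most $1+\|A\|$, so the separation of the offsets forces
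\begin{equation}\label{err}
e_i(t+1)=Ae_i(t)+v,\qquad v\in W(m').
\end{equation}
Conversely, every $v\in W(m')$ is realized by an input in $\U$.

\emph{Step 2: the specification.} Fix $M$ such that
\begin{equation}\label{M}
\|A^t\|(\Theta+1)<1+2a-\Theta\qquad\text{for all }t\ge M.
\end{equation}
Take a machine with $N$ tape cells as in (F3). The automaton first reads $M+1$ copies of the letter with all modes equal to $\mathsf T_{-1}$. From then on it stores the control state and the head position $i$, but not the tape. To simulate one step, it reads the letter with mode $\mathsf T_s$ at $i$ and $\mathsf H$ elsewhere, for either value of $s$. If the machine overwrites $s$ by $-s$, it next reads the letter with mode $\mathsf F_{-s}$ at $i$ and $\mathsf H$ elsewhere. It then updates the control state and the head as the machine does on reading $s$. It accepts, and stops, in the accepting control state. This automaton is deterministic and has polynomial size.

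For a word of $L_Q$, let $z_i(t)=-1$ for $t\le M$. Afterwards $z_i$ is set to $s$ by mode $\mathsf F_s$ at $i$, and is otherwise unchanged. Call the word \emph{truthful} if mode $\mathsf T_s$ occurs at subsystem $i$ and time $t+1$ only when $z_i(t)=s$. Then $L_Q$ contains a truthful word if and only if the machine accepts, and it contains at most one. We show that both $\bL(1)$ and $\bL(\Theta)$ equal the set of truthful words.

\emph{Step 3: truthful words are in $\bL(1)$.} We have
\begin{equation}\label{ident}
A(s\one)+s(I-A)\one=s\one,\qquad A(-s\one)+s(I+A)\one=s\one .
\end{equation}
In a truthful word, $\mathsf F_s$ always follows a correct test for $-s$. Hence $e_i(t)=z_i(t)\one$ solves (\ref{err}), and it has norm $1$.

\emph{Step 4: words in $\bL(\Theta)$ are truthful.} Consider a trajectory within $\Theta$ of a word of $L_Q$. Put $d_i(t)=e_i(t)-z_i(t)\one$, so that $\|d_i(0)\|\le\Theta+1$. We show by induction that the word is truthful up to time $t$ and that $d_i(t)=A^td_i(0)$ for all $i$. For $t\le M$ this follows from (\ref{err}) and (\ref{ident}).

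Assume it for some $t\ge M$, fix $i$ and put $z=z_i(t)$. If the mode of $i$ at time $t+1$ is a flip, it follows a correct test, so it is $\mathsf F_{-z}$. Then (\ref{ident}) gives $d_i(t+1)=Ad_i(t)$. Otherwise $v=s(I-A)\one$ in (\ref{err}) for some sign $s$. If $s=-z$, then
\[
e_i(t+1)=-z(\one-2A\one)+A^{t+1}d_i(0).
\]
The first entry of $\one-2A\one$ is $1+2a$, so (\ref{M}) gives $\|e_i(t+1)\|>\Theta$, a contradiction. Hence $s=z$. Thus a test at this step is correct, and $d_i(t+1)=Ad_i(t)$ by (\ref{ident}).

This proves hardness. For the last statement, take a machine that counts through all $2^N$ tape contents and then accepts.
\end{proof}

\begin{corollary}\label{sharp1}
Let $\lambda\in(0,1)$ and $\kappa\ge1$ be rational, and consider Assumption \ref{A1} with $\la(s)=s$, $\ua(s)=\sigma(s)=\kappa s$ and $\rho(s)=(1-\lambda)s$. Unless $\mathrm P=\mathrm{PSPACE}$, Problem \ref{problem} with $\theta=1$ and a fixed $\Theta<\theta+\beta(2\theta,1)$ has no polynomial--time solution, even for identical uncoupled linear subsystems. For $\kappa=1$ the threshold is $1+2\lambda$ and the subsystems can be taken scalar.
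\end{corollary}

\begin{proof}
Here $1+\beta(2,1)=1+2\kappa\lambda$. For $\kappa=1$ take $A=-\lambda$. In general take $A=\left(\begin{smallmatrix}0&-\kappa\lambda\\0&0\end{smallmatrix}\right)$ and $V(x,y)=\max_i\|\mathrm{diag}(1,\kappa)(x_i-y_i)\|$, which satisfies Assumption \ref{A1} with the stated functions.
\end{proof}

\begin{remark}
The same threshold governs the size of the controllers (\ref{Ci}), with no complexity assumption. Above it, if $\bL(\theta)\ne\varnothing$, Proposition \ref{cost} provides an enforced word with $O(N_Q|Y_Q|^\tau)$ letters. Below it, by Theorem \ref{pspace}, every enforceable word may have at least $2^N$ letters.
\end{remark}

We turn to the constants $c_k$. Note that $c_0=1$ and $c_{l+1}=1+\lambda(1+c_l)$.

\begin{theorem}\label{np}
Let $\lambda\in(0,1)$ be rational. Consider $\lambda$--contractive networks of scalar subsystems with $|\U_i|=2$ and $|\Nb(i)|\le3$, and specifications consisting of one word.
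\begin{itemize}
\item[(a)] Let $k\ge1$ and $1\le\Theta<c_k$. It is NP--hard to distinguish $\bL(1)\ne\varnothing$ from $\bL(\Theta)=\varnothing$, on a family with cut number at most $k$. Consequently, on arbitrary graphs this is NP--hard for every $1\le\Theta<c_\infty$.
\item[(b)] Let $\theta=1\le\Theta<c_2$. Problem \ref{problem} is NP--hard on planar graphs.
\end{itemize}
\end{theorem}

\begin{proof}
Take a 3--SAT formula, with truth values $\pm1$. For a clause $E$ on $j\le3$ variables and $y\in\R^j$, let $\phi_E(y)$ be the distance, in the infinity norm, from $y$ to the set of sign vectors satisfying $E$. A \emph{clause node} for $E$ reads the states $y$ of $j$ other subsystems and has dynamics
\[
x(t+1)=u(t)\big(1+\lambda\phi_E(y(t))\big),\qquad u(t)\in\{-1,1\}.
\]
The right--hand side is $\lambda$--Lipschitz in $y(t)$. If $y(t)$ is a sign vector satisfying $E$, then $x(t+1)=u(t)$. If instead all entries of $y(t)$ have modulus at least $c_l$ and their signs falsify $E$, then each satisfying sign vector is at distance at least $1+c_l$ from $y(t)$. In that case
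\begin{equation}\label{amp}
|x(t+1)|\ge1+\lambda(1+c_l)=c_{l+1}.
\end{equation}

(a) We define networks $\Gamma_l$ with distinguished subsystems, called outputs. Network $\Gamma_0$ is a single output with $x(t+1)=u(t)\in\{-1,1\}$. Network $\Gamma_{l+1}$ contains a separate copy of $\Gamma_l$ for each variable of the formula. For each clause $E$, and each choice of one output in the copy of every variable of $E$, it also contains a clause node reading the chosen outputs. These clause nodes are the outputs of $\Gamma_{l+1}$.

For fixed $k$, network $\Gamma_k$ has polynomial size. Its directed walks have at most $k$ edges, so the family has cut number at most $k$ by Corollary \ref{classes}. The specification is the word made of $k+2$ zero vectors.

Suppose that the formula has a satisfying assignment. We claim that for each $z\in\{-1,1\}$, network $\Gamma_l$ has an equilibrium, under a constant input, with all states in $\{-1,1\}$ and all outputs equal to $z$. This is clear for $l=0$. For $l+1$, put the copy of each variable in the equilibrium whose outputs equal the value of that variable, and apply input $z$ to the new clause nodes. Hence $\bL(1)\ne\varnothing$.

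Suppose that the formula is unsatisfiable. We claim that along every trajectory of $\Gamma_l$ some output has modulus at least $c_l$ at time $l+1$. This is clear for $l=0$. In $\Gamma_{l+1}$, pick such an output in the copy of each variable. Their signs at time $l+1$ form an assignment, which falsifies some clause $E$. By (\ref{amp}), the clause node for $E$ reading the picked outputs has modulus at least $c_{l+1}$ at time $l+2$. For $l=k$ we obtain $\bL(\Theta)=\varnothing$. The last statement of (a) follows since $c_k\to c_\infty$.

(b) Take a planar formula, see (F3). For each variable use a subsystem
\[
x(t+1)=u(t)\big(1+\lambda|x(t)-u(t)|\big),\qquad u(t)\in\{-1,1\},
\]
and for each clause use one clause node reading its variables. This network is planar and $\lambda$--contractive. The specification is the word made of three zero vectors.

A satisfying assignment gives an equilibrium with all states in $\{-1,1\}$, so $\bK\ne\varnothing$ by completeness. Suppose now that the formula is unsatisfiable, and consider any controllers (\ref{Ci}). The state $x(0)=-u(0)$ lies in $\mathcal X_0$. From it, each variable subsystem $i$ reaches $x_i(1)=c_1u_i(0)$. These signs falsify some clause, so $\|x(2)\|\ge c_2>\Theta$ by (\ref{amp}). Hence $\bK=\varnothing$ by soundness.
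\end{proof}

\begin{remark}
Part (b) uses the set $\mathcal X_0$ prescribed in Problem \ref{problem}, whereas part (a) and Theorem \ref{pspace} do not. The normalization $0\in\U_i$, $f_i(0,0)=0$ of \cite{PPD} holds in Theorem \ref{pspace}. It can be arranged in Theorem \ref{np} by translating all states and letters by a constant larger than $\Theta$ and adding a third input $0$ with $f_i(\cdot,0)=0$. This input can never be used within accuracy $\Theta$.
\end{remark}

\section{An illustrative example}\label{sec7}
Consider the ring of $N\ge3$ heated rooms of \cite[Section 7]{PPD}. With the parameters used there,
\begin{align*}
x_i(t+1)&=x_i(t)+0.45\big(x_{i+1}(t)+x_{i-1}(t)-2x_i(t)\big)+\psi(x_i(t),u_i(t)),\\
\psi(x,u)&=-0.045(x+1)+0.09(50-x)u,
\end{align*}
with indices modulo $N$ and $u_i(t)\in0.025\Z\cap[0,1]$. The network is $\lambda$--contractive with $\lambda=0.955$, and a ring has treewidth $2$. The ratio in Corollary \ref{classes}(a) is $c_1=2.91$, while $c_\infty>43$.

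Let the specification consist of the constant words, with at least two letters, that ask for $19.5$ degrees in every room. The two inputs closest to balance give
\[
\psi(19.5,0.325)=-0.030375,\qquad\psi(19.5,0.35)=0.03825.
\]

We first apply the design of \cite{PPD}, with $V(x,y)=\|x-y\|$ and uniform quantization as in that example, for any required accuracy of at most $1$ degree. Then $\eta\le0.045$, and the test needs an input with $|\psi([19.5]_\eta,u)|\le\eta/2\le0.0225$. Since $\psi$ is $0.135$--Lipschitz in $x$, every input has $|\psi([19.5]_\eta,u)|\ge0.030375-0.135\cdot0.0225>0.027$. So all words are rejected.

On the other hand, start all rooms at $19.5$ and give them the same input, and let $e$ be their common error. Input $0.35$ for $e<0$ gives the next error $0.9235\,e+0.03825$. Input $0.325$ for $e\ge0$ gives $0.92575\,e-0.030375$. The interval $[-0.04,0.04]$ is invariant under this rule, so $\bL(0.04)=L_Q$. Corollary \ref{classes}(a) with $\theta=0.04$ and $\varepsilon=0.003$ therefore enforces every word within $0.12$ degrees, for every $N$ and from all initial temperatures within $0.04$ of $19.5$.

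\section{Conclusions}\label{sec8}
We added a completeness guarantee to the decentralized design of \cite{PPD}, keeping its class of controllers. For subsystems of bounded size and in--degree with uniform stability estimates, and for the graph classes considered, the cost remains linear in the number of subsystems. For contractions on graphs of bounded treewidth the price is a factor $1+2\lambda$ in accuracy, and this is the exact polynomial--time threshold unless $\mathrm P=\mathrm{PSPACE}$. The thresholds for planar graphs, for cut number at most $k$ and for arbitrary graphs are $c_2$, $c_k$ and $c_\infty$, unless $\mathrm P=\mathrm{NP}$. We have not determined whether $c_d$ is optimal on $d$--dimensional lattices for $d\ge2$, or whether $c_2$ remains optimal on planar graphs when the designer may choose the initial state.

\section{Appendix}

\subsection{Notation}
We write $\mathbb N_0$ for the nonnegative integers and $[a;b]$ for the integers from $a$ to $b$. The norm $\|\cdot\|$ is the infinity norm, or the matrix norm it induces. The point $[z]_\eta\in\eta\Z^n$ is obtained by rounding each entry of $z$ to the nearest multiple of $\eta$, with ties rounded up, so that $\|z-[z]_\eta\|\le\eta/2$. A maximum over the empty set is $0$. A $\mathcal K_\infty$ function is an increasing homeomorphism of $[0,\infty)$.

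\subsection{Treewidth and complexity}
A tree decomposition of a graph is a tree whose nodes are sets of vertices, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest size of a bag minus one. The treewidth of the graph is the least such width. We use the following known facts.
\begin{itemize}
\item[(F1)] Fix $w$ and $D$. Consider a constraint satisfaction problem whose variables have at most $D$ values and are the vertices of a graph of treewidth at most $w$, and in which each constraint involves a clique of this graph. One can find a solution, or decide that there is none, in time linear in the number of variables and constraints \cite{Bod,Freuder}.
\item[(F2)] In a connected planar graph, the vertices whose distance from a fixed root lies in an interval of $s$ integers induce a subgraph of treewidth $O(s)$ \cite{Baker,Epp}.
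\item[(F3)] Given a deterministic Turing machine with tape alphabet $\{-1,1\}$, and $N$ in unary, it is PSPACE--hard to decide whether the machine accepts on a tape of $N$ cells initially equal to $-1$. This is space--bounded acceptance \cite{GJ}, with the tape coded in binary and the input written by the finite control. Satisfiability with at most three literals per clause is NP--hard, also when the incidence graph of variables and clauses is planar \cite{Lich}.
\end{itemize}

\end{document}
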